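# A simple proof of the empirical likelihood limit theorem for the monotone index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the weighted chi-squared limit theorem of Otsu, Takahata and Xu (2019) for empirical likelihood in the monotone index model. As in that paper, the covariates have a density with bounded derivative on a bounded convex support, and the link function is bounded. The errors need only have bounded conditional variance. The link may be any strictly increasing function, and it may have flat pieces if the conditional mean of the covariates is constant on each of them. An example shows that the theorem fails if flat pieces are unrestricted. The proof replaces the empirical process arguments by one moment inequality for sums of isotonic residuals.

## 1. Introduction

In a monotone index model, the link function can be fitted by isotonic regression, which involves no bandwidth. Following work of Groeneboom and Hendrickx (2018) on current status data, Balabdaoui, Groeneboom and Hendrickx (2019) (hereafter BGH) inserted this fit into a score equation and obtained a $\sqrt n$-consistent estimator of the index. Otsu, Takahata and Xu (2019) (hereafter OTX) built an empirical likelihood statistic from the same score. Their main theorem gives it a weighted chi-squared limit. For related results, see Huang (2002) on partially linear models and Xu (2020) on general moment conditions.

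The difficulty in the theorem is to linearize the score. OTX, whose proof is the only one we know, approximate the conditional mean of the covariates by a step function adapted to the isotonic fit. They control the remainders by the convergence rate of BGH and by entropy arguments from its supplement, and they also invoke uniform consistency of the fit. Most of the work is therefore done elsewhere. Moreover, the rate in BGH (Proposition 4) is stated for a continuously differentiable link and a density bounded away from zero, and OTX assume neither.

We give a self-contained proof that needs neither condition. Its basis is that *a sum of $k$ consecutive isotonic residuals has second moment $O(k)$, whatever the monotone link*, provided the errors have bounded conditional variance. This follows in a few lines from convexity and Doob's inequality, and summation by parts then controls the remainders. The proof covers all bounded strictly increasing links, and also flat pieces on which the conditional mean of the covariates is constant. We show that some restriction on flat pieces is unavoidable.

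The closest inequality we know is the sliding window bound of Yang and Barber (2019). It treats all windows at once, for sub-Gaussian errors, at the cost of a logarithmic factor that our argument could not absorb. Martingale maximal inequalities are established tools for isotonic regression (Zhang, 2002), and Mallick, Sarkar and Kuchibhotla (2023, Proposition 2.1) use peeling to bound the fit under weak moment conditions. That cumulative residuals are negligible is an idea going back to Kiefer and Wolfowitz (1976). The effect of flat pieces is known in density estimation (Jankowski, 2014; Beare and Fang, 2017). Our partition of the index range adapts the dyadic decomposition of Whitney (1934), and the final likelihood expansion is the standard one (Owen, 1991; Hjort, McKeague and van Keilegom, 2009).

Section 2 states the results and compares them with OTX. Appendix A gives the proofs.

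## 2. Main result

Let $Y$ be a scalar and $X$ a vector in $\mathbb R^d$ satisfying

$$Y=\psi_0(X'\alpha_0)+\epsilon,\qquad E[\epsilon|X]=0,\qquad \|\alpha_0\|=1. \tag{1}$$

Write $\alpha_0=\mathbb S(\beta_0)$, where $\mathbb S$ is a local parameterization of the unit sphere, and let $\mathbb J_0$ be its $d\times(d-1)$ Jacobian at $\beta_0$. Define

$$U=X'\alpha_0,\qquad W=\mathbb J_0'X,\qquad m(u)=E[W|U=u],\qquad \xi=W-m(U).$$

Given a sample, let $\hat\psi$ minimize $\sum_{i=1}^n\{Y_i-\psi(U_i)\}^2$ over nondecreasing functions $\psi$, and put $\hat g_i=W_i\{Y_i-\hat\psi(U_i)\}$. The statistic of OTX is

$$\ell(\beta_0)=-2\max\Big\{\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_i\hat g_i=0\Big\}, \tag{2}$$

with $\ell(\beta_0)=\infty$ if no weights are feasible. Their assumptions are the following.

**Assumption.**

**A1:** *The observations $\{Y_i,X_i\}_{i=1}^n$ are iid from (1). The support $\mathcal X$ of $X$ is convex, has interior points, and lies in a ball of radius $R$ about the origin. On $\mathcal X$, the Lebesgue density $f_X$ of $X$ has a bounded derivative. For some constants $c_1,c_2>0$ and every integer $r\ge2$, $E[|Y|^r|X]\le c_1r!c_2^{r-2}$ almost surely.*

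**A2:** *The function $\psi_0$ is nondecreasing, and $|\psi_0|\le K_0<\infty$ on $\{x'\alpha_0:x\in\mathcal X\}$.*

Let $\Sigma=E[\epsilon^2\xi\xi']$ and $V=E[\epsilon^2WW']$. These are the matrices of OTX. If $V$ is singular, $V^{-1}$ denotes its Moore–Penrose inverse.

**Theorem 1.** *Let A1–A2 hold, with the moment condition required only for $r=2$. Suppose that $\psi_0$ is strictly increasing or, more generally, that*

$$m(U)\text{ is almost surely equal to a function of }\psi_0(U). \tag{3}$$

*Then*

$$\frac1{\sqrt n}\sum_{i=1}^n\hat g_i=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\epsilon_i+o_p(1), \tag{4}$$

*and*

$$\ell(\beta_0)\xrightarrow{d}Z'V^{-1}Z,\qquad Z\sim N(0,\Sigma).$$

**Remark 1.** The limit is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $V^{-1}\Sigma$. Theorem 1 of OTX displays it as $Z'VZ$. This is a misprint: their proof produces the inverse, and $\ell(\beta_0)$, unlike $Z'VZ$, is unchanged when $Y$ is rescaled.

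**Remark 2.** Beyond the law of large numbers and the central limit theorem, the proof uses only the inequalities of Doob and Hoeffding. It imports no result on isotonic regression or empirical likelihood. The link may be discontinuous, and the density may vanish inside its support.

**Remark 3.** OTX call the link "monotone increasing". If this means strictly increasing, (3) is automatic, and Theorem 1 is their theorem under a weaker moment condition. If arbitrary flat pieces are allowed, their statement is false, as the next result shows.

**Theorem 2.** *There is a model with a nonconstant link that satisfies A1–A2, has positive definite $\Sigma$ and $V$, and in which $\ell(\beta_0)$ does not converge in distribution to $Z'V^{-1}Z$.*

## Appendix A. Mathematical appendix

### A.1. Proof of Theorem 1

Since $U$ has a density, we may relabel the sample so that $U_1<\dots<U_n$. Write

$$\psi_i=\psi_0(U_i),\quad \hat\psi_i=\hat\psi(U_i),\quad m_i=m(U_i),\quad e_i=Y_i-\hat\psi_i,\quad D_i=\hat\psi_i-\psi_i=\epsilon_i-e_i.$$

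Let $E_X$ and $P_X$ denote expectation and probability given all the covariates. The letter $C$ denotes constants depending only on the model. Under $P_X$, the $\epsilon_i$ are independent and centered, with variances at most $2c_1$. Given all the $U_i$, the $\xi_i$ are independent, centered and bounded.

We have

$$\sum_i\hat g_i=\sum_i\xi_i\epsilon_i-\sum_i\xi_iD_i+\sum_im_ie_i. \tag{5}$$

After two lemmas, we show that the last two sums are $o_p(\sqrt n)$.

For $0\le a\le n$, put $T_a=\sum_{i\le a}e_i$ and $S_a=\sum_{i\le a}\epsilon_i$. Call $a$ a *knot* if $a\in\{0,n\}$ or $\hat\psi_a<\hat\psi_{a+1}$. Lowering the first $a$ fitted values by a common amount preserves monotonicity, and at a knot so does raising them slightly. Since the fit minimizes the sum of squares,

$$T_a\ge0\text{ for all }a,\qquad T_a=0\text{ at every knot}. \tag{6}$$

**Lemma 1.** *For $k\ge1$, let $\Delta_a(k)=T_a-\min_{|b-a|\le k}T_b$. Then $E_X[\Delta_a(k)^2]\le Ck$. Consequently, for every set $B$ of consecutive indices determined by the covariates,*

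$$E_X\Big[\Big(\sum_{i\in B}e_i\Big)^2\Big]\le C|B|,\qquad E_X\Big[\Big(\sum_{i\in B}D_i\Big)^2\Big]\le C|B|. \tag{7}$$

*Proof.* We claim that $\Delta_a(k)\le2H$, where

$$H=\max_{j\ne a}\ \min\Big\{1,\frac k{|j-a|}\Big\}\,|S_j-S_a|.$$

If $a$ is a knot, then $\Delta_a(k)=0$. Otherwise let $s<a<t$ be the nearest knots. The fit is constant on $s<i\le t$, so $T_j-S_j=\sum_{i\le j}(\psi_i-\hat\psi_i)$ is convex on $s\le j\le t$.

Take $a<b\le a+k$; the case $b<a$ is symmetric. Put $c=\min\{b,t\}$ and $w=(c-a)/(c-s)$, so that $a=ws+(1-w)c$. Convexity gives

$$T_a-S_a\le w(T_s-S_s)+(1-w)(T_c-S_c).$$

By (6), $T_s=0$ and $0\le T_c\le T_b$. Hence

$$T_a-T_b\le w|S_a-S_s|+|S_a-S_c|\le2H,$$

because $w\le\min\{1,k/(a-s)\}$ and $c-a\le k$. This proves the claim.

Doob's $L^2$ inequality, applied on each side of $a$, yields

$$E_X[H^2]\le\sum_{l\ge0}4^{1-l}E_X\Big[\max_{|j-a|\le2^lk}(S_j-S_a)^2\Big]\le C\sum_{l\ge0}4^{-l}2^lk\le Ck.$$

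Finally, (7) follows from $|T_b-T_a|\le\Delta_a(b-a)+\Delta_b(b-a)$ for $a<b$, and from $D_i=\epsilon_i-e_i$. ∎

The second lemma handles the possible oscillation of $m$ where the density of $U$ is small.

**Lemma 2.** *There are a bounded version of $m$ and disjoint intervals $I_1,I_2,\dots$, possibly empty, such that $U\in\bigcup_jI_j$ almost surely, $m$ has total variation at most one on each $I_j$, and $\sum_jP(U\in I_j)^{1/2}<\infty$.*

*Proof.* Write $x=u\alpha_0+z$ with $z\perp\alpha_0$, and set $f_X=0$ outside $\mathcal X$. The density of $U$ is $f(u)=\int f_X(x)dz$. On $\{f>0\}$ take $m=h/f$, where $h(u)=\int\mathbb J_0'xf_X(x)dz$. This version is bounded.

For fixed $z$, A1 shows that both integrands are bounded and Lipschitz in $u$ on a subinterval of $[-R,R]$, uniformly in $z$, and vanish off it. They also vanish if $\|z\|>R$. Thus $f$ and $h$ have bounded variation. Where $f$ is positive,

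$$f(u)\{m(u)-m(v)\}=h(u)-h(v)-m(v)\{f(u)-f(v)\}.$$

Let $\nu(u)$ be a large constant times the sum of the variations of $f$, $h$ and the identity over $[-R,u]$. Then $\nu$ is increasing, and

$$|u-v|,\quad |f(u)-f(v)|,\quad f(u)\|m(u)-m(v)\|\quad\text{are all at most }|\nu(u)-\nu(v)|, \tag{8}$$

the last whenever $f(u),f(v)>0$.

Choose $L>\max\{\nu(R),\sup f\}$, and consider the half-open intervals obtained from $[0,L)$ by repeated bisection. Call such an interval $Q$, of length $|Q|$, *good* if $f\ge2|Q|$ somewhere on $\nu^{-1}(Q)$. The maximal good intervals $Q_j$ are disjoint, and the intervals $I_j=\nu^{-1}(Q_j)$ cover $\{f>0\}$.

By (8), $f\ge|Q_j|$ on $I_j$, and so the variation of $m$ there is at most one. Since $[0,L)$ is not good, $Q_j$ has a parent. The parent is not good, so $f<4|Q_j|$ on $I_j$. As $I_j$ has length at most $|Q_j|$,

$$\sum_jP(U\in I_j)^{1/2}\le2\sum_j|Q_j|\le2L.\qquad∎$$

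**Step 1: the sum $\sum_i\xi_iD_i$.** By monotonicity and (7) with $|B|=1$,

$$v_n:=\sum_{i<n}|D_{i+1}-D_i|\le|D_1|+|D_n|+4K_0=O_p(1).$$

Split the indices into consecutive groups of size $k=\lceil n^{2/3}\rceil$, the last possibly smaller. Let $\bar D_i$ and $\bar\xi_i$ be the averages over the group containing $i$. Each group contributes at most $C$ to $E\sum_i\bar D_i^2$, by (7), and at most $C$ to $E\sum_i\|\bar\xi_i\|^2$. Both sums are therefore $O_p(n^{1/3})$. In particular,

$$\sum_iD_i^2=\sum_i\bar D_i^2+\sum_i(D_i-\bar D_i)^2\le O_p(n^{1/3})+kv_n^2=O_p(n^{2/3}). \tag{9}$$

Complete groups contribute zero to the partial sum $\sum_{i\le a}(\xi_i-\bar\xi_i)$. It thus vanishes at $a=n$, and in general it is a combination of at most $k$ of the $\xi_i$ with fixed coefficients in $[-1,1]$. By Hoeffding's inequality and a union bound, its largest norm over $a$ is $O_p(\sqrt{k\log n})$. The Cauchy–Schwarz inequality and summation by parts now give

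$$\sum_i\xi_iD_i=\sum_i\bar\xi_i\bar D_i+\sum_i(\xi_i-\bar\xi_i)D_i=O_p(n^{1/3})+v_nO_p(\sqrt{k\log n})=o_p(\sqrt n). \tag{10}$$

**Step 2: the cumulative residuals.** Let $G=\{a:\psi_a<\psi_{a+1}\}$. With an empty maximum equal to zero, we show that

$$\rho_n:=E\Big[\max_{a\in G}E_X[T_a]\Big]=o(\sqrt n). \tag{11}$$

Fix an integer $M\ge2$ and now let $k=\lceil2n/M\rceil$. Cut the line into $M$ intervals of equal probability for $U$. Let $\eta$ be the least positive difference between values of $\psi_0$ at the cut points, or $\eta=1$ if there is none. Let $\Omega_n$ be the event that each of these intervals contains fewer than $k$ of the $U_i$ and that $\sum_iD_i^2<k\eta^2/2$. By (9) and the law of large numbers, $P(\Omega_n)\to1$.

On $\Omega_n$, every $a\in G$ is within $2k$ of a knot. Suppose not. Then $2k<a<n-2k$, and $\hat\psi_i$ is constant for $|i-a|\le2k$. Each of $[U_{a-k},U_a]$ and $[U_{a+1},U_{a+k}]$ contains a cut point, and $\psi_0$ differs at these two points because $a\in G$. Hence, for $k\le j<2k$,

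$$D_{a-j}-D_{a+j}=\psi_{a+j}-\psi_{a-j}\ge\eta.$$

This forces $\sum_iD_i^2\ge k\eta^2/2$, a contradiction.

For $a\in G$, (6) therefore gives $T_a=\Delta_a(2k)$ on $\Omega_n$, while $T_a=\Delta_a(n)$ always. By Lemma 1 and the Cauchy–Schwarz inequality,

$$E_X[T_a]\le C\sqrt k+C\sqrt{nP_X(\Omega_n^c)}.$$

Thus $\limsup_n\rho_n/\sqrt n\le C/\sqrt M$. Letting $M\to\infty$ proves (11).

**Step 3: the sum $\sum_im_ie_i$.** Let $I$ be a fixed subinterval of $I_j$. The indices with $U_i\in I$ form a range $a<i\le b$ determined by the covariates. If this range is nonempty, then

$$\sum_{U_i\in I}m_ie_i=m_b(T_b-T_a)+\sum_{a<i<b}(m_i-m_{i+1})(T_i-T_a).$$

By (7) and Lemma 2,

$$E\Big\|\sum_{U_i\in I}m_ie_i\Big\|\le CE\sqrt{b-a}\le C\sqrt{nP(U\in I_j)}. \tag{12}$$

Fix $N$ and let $A=\psi_0^{-1}(\psi_0(I_1\cup\dots\cup I_N))$. For a strictly increasing link, $A$ is just $I_1\cup\dots\cup I_N$. In general it also contains at most $2N$ adjoining intervals, on each of which $\psi_0$ is constant. For $j>N$, these remove only an initial and a final segment from $I_j$, so (12) applies to $I_j\setminus A$.

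Put $\tilde m_i=m_i1\{U_i\in A\}$. By (3), almost surely $\tilde m_a=\tilde m_{a+1}$ unless $a\in G$. With Lemma 2, this also shows that the sequence $\tilde m_i$ has total variation at most $CN$. Since $T_0=T_n=0$,

$$E\Big\|\sum_i\tilde m_ie_i\Big\|=E\Big\|\sum_{a\in G}(\tilde m_a-\tilde m_{a+1})T_a\Big\|\le CN\rho_n.$$

Adding the two bounds,

$$E\Big\|\frac1{\sqrt n}\sum_im_ie_i\Big\|\le\frac{CN\rho_n}{\sqrt n}+C\sum_{j>N}P(U\in I_j)^{1/2}.$$

Let $n\to\infty$ and then $N\to\infty$. By (11) and Lemma 2, the left side tends to zero. Together with (5) and (10), this proves (4). The central limit theorem then gives

$$s_n:=n^{-1/2}\sum_i\hat g_i\xrightarrow{d}Z.$$

**Step 4: the likelihood ratio.** If $\epsilon=0$ almost surely, then $\ell(\beta_0)=0$ and $Z=0$. Otherwise $E[\epsilon^2XX']$ is positive definite, because $X$ has a density. Then $V$ is positive definite on the range of $\mathbb J_0'$. This subspace contains $Z$ and every $\hat g_i$, and we work within it.

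We have $\hat g_i=W_i(\epsilon_i-D_i)$ with $W_i$ bounded, and $\max_i|\epsilon_i|=o_p(\sqrt n)$ since $E[\epsilon^2]<\infty$. By (9), the Cauchy–Schwarz inequality and the law of large numbers,

$$\max_i\|\hat g_i\|=o_p(\sqrt n),\qquad\frac1n\sum_i\hat g_i\hat g_i'\xrightarrow{p}V.$$

Put $t_n=V^{-1}s_n=O_p(1)$. Taylor's formula gives, uniformly for $t$ in bounded sets,

$$\Lambda_n(t):=2\sum_i\log(1+n^{-1/2}t'\hat g_i)=s_n'V^{-1}s_n-(t-t_n)'V(t-t_n)+o_p(1).$$

So, with probability tending to one, $\Lambda_n$ is defined on the closed unit ball about $t_n$ and attains its maximum over that ball at an interior point $\hat t$. Moreover, $\Lambda_n(\hat t)=s_n'V^{-1}s_n+o_p(1)$.

Set $p_i=\{n(1+n^{-1/2}\hat t'\hat g_i)\}^{-1}>0$. The first-order condition is $\sum_ip_i\hat g_i=0$, which implies $\sum_ip_i=\sum_ip_i(1+n^{-1/2}\hat t'\hat g_i)=1$. Any feasible weights $q_i$ in (2) satisfy $\sum_iq_i/p_i=n$, so $\sum_i\log(q_i/p_i)\le0$. The $p_i$ are therefore optimal, and

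$$\ell(\beta_0)=s_n'V^{-1}s_n+o_p(1). \tag{13}$$

Since $s_n\xrightarrow{d}Z$, the theorem follows. ∎

### A.2. Proof of Theorem 2

Take $d=2$, $\mathbb S(\beta)=(\cos\beta,\sin\beta)'$ and $\beta_0=0$. Let $U$, $\zeta$ and $\epsilon$ be independent and uniform on $[-2,2]$, $[-1,1]$ and $\{-1,1\}$, respectively. Put

$$X=(U,U+\zeta)',\qquad\psi_0(u)=3\cdot1\{u>0\}.$$

Then $X$ is uniform on a parallelogram, and A1–A2 hold. Also $m(u)=u$, $\xi=\zeta$, $\Sigma=1/3$ and $V=5/3$, so $Z'V^{-1}Z$ is distributed as $\chi_1^2/5$.

The bounds (9), (10) and (12) did not use (3). Summing (12) over $I=I_j$ and using (5) and (10) shows that $s_n=O_p(1)$. This is all that the derivation of (13) required of $s_n$, so $\ell(\beta_0)=3s_n^2/5+o_p(1)$.

Separate isotonic fits to the subsamples $\{U_i\le0\}$ and $\{U_i>0\}$ take values in $[-1,1]$ and $[2,4]$. Together they form the full fit, and the residuals sum to zero on each subsample. Let $\tilde U_i$ be the mean index in the subsample containing $i$. Within each subsample, $\psi_i$ is constant, and the nondecreasing sequences $U_i$ and $\hat\psi_i$ have nonnegative sample covariance. Hence

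$$\sum_im_ie_i=\sum_i(U_i-\tilde U_i)(\epsilon_i+\psi_i-\hat\psi_i)\le\sum_i(U_i-\tilde U_i)\epsilon_i.$$

The two subsample means converge to $-1$ and $1$. By (5) and (10),

$$s_n\le\frac1{\sqrt n}\sum_i\{\zeta_i+U_i-\operatorname{sign}(U_i)\}\epsilon_i+o_p(1),$$

and the right side converges in distribution to $N(0,2/3)$. With $\Phi$ the standard normal distribution function, it follows that

$$\liminf_{n\to\infty}P\{\ell(\beta_0)>4/5\}\ge\Phi(-\sqrt2)>0.07.$$

On the other hand, $P\{\chi_1^2/5>4/5\}=2\Phi(-2)<0.05$. ∎
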